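# Recentred approximate Bayesian computation: optimal oracle inequalities under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) compares simulated and observed summary statistics. Ridgway (2017) proved an oracle inequality in parameter space for ABC under misspecification. It has leading constant $3K$, where $K$ is an identifiability constant. It requires exponential moments, and its remainder grows with the number of statistics. We improve all three points for statistics that are empirical means, in an arbitrary norm, by replacing the observed summary with a sequentially computed centre. The exponential kernel then has leading constant $2K$. A minimax choice of weights attains, for each model, the best constant available with infinitely many observations. Only a weak moment of order $q>1$ is needed, and the number of statistics enters only through this moment and the amount of simulation. For a $d$-dimensional model at distance $\Delta$ from the truth, the remainder $r$ solves $r\asymp\{d\log(2+\Delta/r)/n\}^{1-1/q}$. We prove that this is optimal, logarithm included, and that no ABC method with a monotone kernel centred at the observed summary satisfies such a bound.

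## 1 Introduction

Many statistical models can be simulated although their likelihood cannot be evaluated. ABC handles them by drawing a parameter from a prior $\pi$, drawing a sample from the model $\pi_\theta$, and weighting the parameter by the proximity of the simulated and observed summaries. With an exponential kernel this gives the pseudo-posterior

$$\varrho(d\theta,dX^n)\propto e^{-\lambda\|S(X^n)-S(Y^n)\|}\,\pi_\theta(dX^n)\,\pi(d\theta).\tag{1}$$

The law $\mathbb P$ of the data is rarely in the model. Put $\Delta(\theta)=\|\pi_\theta S-\mathbb PS\|$, let $\theta^\star$ minimize $\Delta$, and assume $|\theta-\theta^\star|\le K\|\pi_\theta S-\pi_{\theta^\star}S\|$. Theorem 1 of Ridgway (2017) states that, with high probability,

$$\varrho\{|\theta-\theta^\star|\}\le 3K\Delta(\theta^\star)+2K\,\mathbb P\|S-\mathbb PS\|+R,\tag{2}$$

where $R$ collects simulation, prior mass and confidence terms. Exponential moments are assumed for both the data and the simulator, and their removal is left as an open question. The second term of (2) grows with the number $m$ of statistics: it can be of order $\sqrt{m/n}$ for a histogram in the $\ell_1$ norm. In Ridgway's $d$-dimensional example the prior mass term is of order $\sqrt{d/n}\,\log n$.

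The fluctuation $\|S-\mathbb PS\|$ also limits the later concentration results of Bernton et al. (2019), Frazier et al. (2020) and Legramanti et al. (2025). The last of these controls it by the Rademacher complexity of a bounded class. Outside ABC, the Bayes-like posterior of Baraud (2024) avoids this term and depends only on local ratios of prior masses. It is built from bounded tests between the candidate laws, and its constants are not sharp.

We replace $S(Y^n)$ by a recentred summary $\widehat S$ and obtain

$$\varrho\{|\theta-\theta^\star|\}\le K^\star\{\Delta(\theta^\star)+75\,r\}.$$

Here $K^\star$ is the best constant that the model allows when $\mathbb PS$ is known. If identifiability holds throughout the model, then $K^\star\le2K$, and $K^\star\le\sqrt2K$ for the Euclidean norm. The remainder $r$ does not involve $\mathbb P\|S-\mathbb PS\|$ and remains finite for data with infinite variance. In regular parametric models it has no logarithmic factor when $\Delta(\theta^\star)\lesssim r$. The logarithm that appears for larger $\Delta(\theta^\star)$ is shown to be unavoidable. Changing the centre is also unavoidable: no bound of this type holds for (1).

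The closest techniques come from hypothesis selection among finitely many laws in total variation. Bousquet et al. (2019) proposed looking for a point that is almost as close to every candidate as the truth is. Bousquet et al. (2021) found one with a nearly optimal sample size. Zou (2026) combined weighted medians with multiplicative weights, and Kale et al. (2026) and Aamand et al. (2026) reached the optimal sample size with multiplicative weights. Our Algorithm 1 belongs to this family, and in that special case Lemma 2 below is not new. We add arbitrary norms and heavy tails, a localization that gives the exact logarithmic factor, the optimal constant in parameter space, and the lower bounds.

We also borrow truncation inside an exponential from Catoni (2012), the mixture over learning rates from Koolen and van Erven (2015), and restarts on doubling blocks from stochastic optimization (Hazan and Kale, 2014). Khoo et al. (2026) modify the observed summary, in a different way, to make neural posterior estimators robust.

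Section 2 defines the procedure. Section 3 gives the upper and lower bounds, and Section 4 applies them. Section 5 deals with simulation. The proofs are in Section 6.

**Notation.** We write $\nu(f)$ or $\nu\{f\}$ for $\int f\,d\nu$, and $\mathcal M_1^+(\Theta)$ for the probability measures on $\Theta$. The space $\mathbb R^m$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. A *procedure* is any map, possibly randomized, from the data to $\mathcal M_1^+(\Theta)$. It may use full knowledge of the model.

## 2 Set up and definitions

The observations $Y_1,\dots,Y_n$ are i.i.d. with law $\mathbb P$. The summary is $S(Y^n)=n^{-1}\sum_tH(Y_t)$, where $H$ takes values in $\mathbb R^m$. We put

$$\mu=\mathbb PS,\qquad b(\theta)=\pi_\theta S,\qquad\Delta(\theta)=\|b(\theta)-\mu\|.$$

An oracle parameter $\theta^\star$ is a minimizer of $\Delta$. Errors on $\Theta$ are measured by a measurable pseudo-metric $\ell$. This covers a norm on $\Theta$ and also allows nuisance parameters.

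We work directly with the output of the simulator. The *reference table* $(\theta_j,x_j)_{j\le M}$ is independent of the data. The $\theta_j$ are i.i.d. from $\pi$, and $x_j\in\mathbb R^m$ is a summary simulated at $\theta_j$. Let $U$ be the uniform law on $\{1,\dots,M\}$.

The construction takes as inputs a compact convex set $\mathcal C\subset\mathbb R^m$, an exponent $q\in(1,2]$ and numbers $\sigma,h>0$. Their meaning is given in Section 2.1. Throughout,

$$\alpha=1-1/q\in(0,1/2],\qquad\psi(x)=(-1)\vee(x\wedge1).$$

Let $\varphi(z)=\mathbb E\|z+W\|$, where $W$ is a centred isotropic Gaussian vector scaled so that $\mathbb E\|W\|=\sigma/(2n)$. This function is convex and smooth, and

$$\|z\|\le\varphi(z)\le\|z\|+\frac{\sigma}{2n},\qquad\|\nabla\varphi(z)\|_*\le1.\tag{3}$$

**Algorithm 1 (one block).** The inputs are a probability $p$ on $\{1,\dots,M\}$ and $k\le n$ observations $Y_1,\dots,Y_k$. Put $\eta_l=\sigma^{-1}(l/k)^{1/q}$ for $l=1,\dots,k$. For $t=1,\dots,k$:

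a. Compute the weights
$$w_t(j)=p(j)\sum_{l=1}^k2^{-l}\eta_l\exp\Big\{\sum_{s<t}\psi(\eta_lg_s(j))-\frac{tl}k\Big\}.$$

b. Let $y_t$ be the lexicographically smallest minimizer over $\mathcal C$ of $y\mapsto\sum_jw_t(j)\varphi(x_j-y)$.

c. Set $g_t(j)=\langle\nabla\varphi(x_j-y_t),H(Y_t)-y_t\rangle$.

The output is $\bar y=k^{-1}\sum_ty_t\in\mathcal C$.

Thus $y_t$ is a weighted median of the simulated summaries. A summary gains weight when the next observation falls on its side of $y_t$. We run the algorithm on blocks of doubling length, each time concentrating the initial weights near the previous output.

**Definition 1.** Let $T$ be the largest integer with $2^{T+1}-1\le n$, and fix $s_{-1}\in\mathcal C$. For $i=0,\dots,T$, put $u_i=\sigma2^{-i\alpha}$ and

$$p_i=\tfrac12U+\sum_{l\ge1}2^{-l-1}\,U\big(\cdot\mid\{j:\|x_j-s_{i-1}\|\le2^lu_i\}\big),$$

where conditioning on an empty set returns $U$. Let $s_i$ be the output of Algorithm 1 applied to $p_i$ and the observations $Y_{2^i},\dots,Y_{2^{i+1}-1}$. The *recentred summary* is $\widehat S=s_T$.

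**Definition 2.** The *recentred exponential pseudo-posterior* is

$$\widehat\varrho_\lambda\propto\sum_{j=1}^Me^{-\lambda\|x_j-\widehat S\|}\delta_{\theta_j}.$$

A *minimax pseudo-posterior* is any $\widehat\varrho_\star\in\mathcal M_1^+(\Theta)$ such that $\widehat\varrho_\star\{\ell(\cdot,\theta_j)\}\le v\,(\|x_j-\widehat S\|+2h)$ for all $j$, where

$$v=\inf_{\varrho\in\mathcal M_1^+(\Theta)}\max_{j\le M}\frac{\varrho\{\ell(\cdot,\theta_j)\}}{\|x_j-\widehat S\|+h}.$$

Such a measure always exists. If $v>0$, any sufficiently good approximate minimizer qualifies. If $v=0$, all the $\theta_j$ are at $\ell$-distance zero from each other and $\delta_{\theta_1}$ qualifies.

**Definition 3.** The *robustness constant* of the model is

$$K^\star=\sup_{y\in\mathcal C\cup b(\Theta)}\ \sup_{t>0}\ \inf_{\varrho\in\mathcal M_1^+(\Theta)}\ \sup_{\theta\in\Theta}\frac{\varrho\{\ell(\cdot,\theta)\}}{\|y-b(\theta)\|+t}.$$

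It is the best ratio of error to misspecification that can be guaranteed by someone who is told that $\mu=y$. The procedure does not use its value.

### 2.1 Assumptions and discussion

Fix $\epsilon\in(0,1)$ and a parameter $\theta_0\in\Theta$. This may be $\theta^\star$ or any other point, for instance the true parameter before contamination. Put

$$G(u)=\pi\{\theta:\|b(\theta)-b(\theta_0)\|\le u\}.$$

**(B1)** We have $\mu\in\mathcal C$, and $\mathbb P|\langle f,H-y\rangle|^q\le\sigma^q$ whenever $y\in\mathcal C$ and $\|f\|_*\le1$.

Only one-dimensional projections of $H$ are involved. If $\mathbb P|\langle f,H\rangle|^q\le s^q$ for all $\|f\|_*\le1$, then B1 holds with $\mathcal C$ the ball of radius $s$ and $\sigma=2s$. For a histogram in the $\ell_1$ norm it holds with $\mathcal C$ the simplex and $q=\sigma=2$, whatever $\mathbb P$ and $m$. By Jensen's inequality, B1 implies

$$\|y-\mu\|\le\sigma\quad\text{for all }y\in\mathcal C.\tag{4}$$

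**(B2)** There are $\delta>0$, $A\ge0$ and an integer $d\ge0$ such that

$$G(R)\le e^A(R/u)^d\,G(u)\quad\text{for all }R\ge u\ge\delta.$$

Whenever $G(\delta)>0$, this holds with $d=0$ and $A=-\log G(\delta)$, which is the prior mass term in (2). In regular parametric models it also holds with $d$ the dimension and $A$ independent of $\delta$ (Corollary 1). Conditions on such ratios are classical; see Baraud (2024).

**(B3)** We have $MG(\delta)\ge8\log(4/\epsilon)$. With probability at least $1-\epsilon$, $\max_j\|x_j-b(\theta_j)\|\le h$.

This concerns only the simulation effort. Section 5 shows how to meet it for any $h>0$.

## 3 Theoretical bounds

Call $r$ *admissible* if

$$r\ge\delta\vee h\qquad\text{and}\qquad r\ge\sigma\left(\frac{1+A+d\log(2+\Delta(\theta_0)/r)+\log(1/\epsilon)}{n}\right)^{1-1/q}.\tag{5}$$

The first result says that $\widehat S$ is almost as close to $b(\theta_0)$ as the unknown mean $\mu$ is.

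**Lemma 1.** *Assume B1–B3 and let $r$ be admissible. With probability at least $1-3\epsilon$,*

$$\|\widehat S-b(\theta_0)\|\le\Delta(\theta_0)+70\,r.$$

The proof is in Section 6.2. The lemma does not say that $\widehat S$ is within $O(r)$ of $\mu$, which is impossible in general when $m$ is large. The construction of $\widehat S$ uses none of $\theta_0,\Delta,\delta,A,d,\epsilon$, so it adapts to all of them.

### 3.1 Interpretation in parameter space

**Theorem 1.** *Assume B1–B3 and let $r$ be admissible. With probability at least $1-3\epsilon$, both of the following hold.*

*(i) If $\ell(\theta,\theta_0)\le K\|b(\theta)-b(\theta_0)\|$ for all $\theta$, then for every $\lambda>0$,*

$$\widehat\varrho_\lambda\{\ell(\cdot,\theta_0)\}\le2K\Delta(\theta_0)+143Kr+\frac K\lambda\log\frac4{G(\delta)}.$$

*(ii) Every minimax pseudo-posterior satisfies*

$$\widehat\varrho_\star\{\ell(\cdot,\theta_0)\}\le K^\star\{\Delta(\theta_0)+75\,r\}.$$

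The proof is in Section 6.3.

For $\theta_0=\theta^\star$, the hypothesis of (i) is Ridgway's identifiability assumption. Compared with (2), the constant $3K$ becomes $2K$, the factor familiar from minimum distance estimation (Donoho and Liu, 1988). The term $\mathbb P\|S-\mathbb PS\|$ and both exponential moment assumptions are gone. No term increases with $\lambda$, so it is enough to take $\lambda$ large.

**Remark 1.** Ridgway's theorem is stated for an abstract statistic satisfying concentration inequalities. Ours is for empirical means and uses a known triple $(\mathcal C,q,\sigma)$. In Ridgway's $\ell_p$ example the coordinates of $H$ are bounded by some $B$, and B1 holds with $\mathcal C=[-B,B]^m$, $q=2$ and $\sigma=2Bm^{1/p}$. Taking $d=0$, and simulated samples of size $n$ in Section 5, then gives an $r$ of the order of the terms $R/K$ in (2) at their best $\lambda$. Larger simulated samples and $d\ge1$ give further gains.

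### 3.2 Lower bounds

Both terms in Theorem 1(ii) are optimal. The constant is optimal model by model, and the remainder is optimal in the worst case.

**Theorem 2.**

*(i) Let $(\Theta,\ell)$ be totally bounded and $b(\Theta)\subset\mathcal C$. Suppose that each point of $\mathcal C$ is the mean of $H$ under some law satisfying B1. If a sequence of procedures and a constant $K'>0$ satisfy*

$$\varrho_n\{\ell(\cdot,\theta_0)\}\le K'\Delta(\theta_0)+o_{\mathbb P}(1)$$

*for every such law and every $\theta_0$, then $K'\ge K^\star$.*

*(ii) Let $n,d\ge1$, $q\in(1,2]$, $D\in[0,\sigma/4]$ and $r\in(0,\sigma/4]$ satisfy*

$$r\le\frac\sigma6\left(\frac{d\log(2+D/r)}n\right)^{1-1/q}.\tag{6}$$

*There is a finite model with $K^\star=1$ whose uniform prior satisfies B2 at every $\theta_0$, with exponent $d$, $A=2d$ and $\delta=r$, and which has the following property. For every procedure $\varrho$, some $\mathbb P$ satisfying B1 has a unique oracle $\theta^\star$, with $\Delta(\theta^\star)=D$, and*

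$$\varrho\{\ell(\cdot,\theta^\star)\}\ge K^\star\{\Delta(\theta^\star)+r\}$$

*with probability at least $1/7$.*

The proof is in Section 6.4. For $A=2d$, fixed $\epsilon$ and small $h$, conditions (5) and (6) define the same rate up to a constant factor. For example, take $q=2$. The optimal remainder is $\sigma\sqrt{d/n}$ when the misspecification is at most of this order. It is $\sigma\sqrt{d\log(n/d)/n}$ when the misspecification is of order $\sigma$ and $n\gg d$.

The next result shows that recentring cannot be replaced by a better kernel, a better window or longer simulations.

**Proposition 1.** *For every $n\ge5$ there are a model with $\Theta=\{0,1\}$, a uniform prior, a histogram summary in the $\ell_1$ norm and a law $\mathbb P$, with $K=1$, $\theta^\star=0$ and $\Delta(\theta^\star)=2/n$, such that the following holds with probability at least $1-1/e$. For every multiple $N$ of $n$ and every nonincreasing kernel $\mathsf K\ge0$, the pseudo-posterior proportional to*

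$$\pi(d\theta)\,\pi_\theta\{\mathsf K(\|S(X^N)-S(Y^n)\|_1)\},$$

*whenever it is defined, gives mass at least $1/2$ to $\theta=1$.*

The proof is in Section 6.5. In the same example, Theorem 1 gives an error $O(n^{-1/2})$.

## 4 Examples of bounds

### 4.1 Bounds for the $\ell_p$ norm and parametric priors

For $p\in[1,\infty]$ put $\kappa_p=2^{\max(1/p,\,1-1/p)}\in[\sqrt2,2]$.

**Proposition 2.** *Suppose $\ell(\theta,\theta')\le K\|b(\theta)-b(\theta')\|$ for all $\theta,\theta'$. Then $K^\star\le2K$ for every norm, and $K^\star\le\kappa_pK$ for the $\ell_p$ norm.*

*Conversely, let $m\ge2$ be a power of two. There is a model in $(\mathbb R^m,\|\cdot\|_p)$ with $m$ parameter values and $K=1$ that has the following property. For every $n$ and every procedure $\varrho$, some $\mathbb P$ with $\|H\|_p\le1$ has a unique oracle, with $\Delta(\theta^\star)\le1$, and $\varrho\{\ell(\cdot,\theta^\star)\}\ge\kappa_p(1-4/m)$ with probability at least $1/2$.*

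The proof is in Section 6.6. So $\kappa_p$ is exactly the smallest number that can replace $3$ in (2) for all $m$, if the remainder is to vanish uniformly in $\mathbb P$. This stays true when the remainder is allowed to depend on $m$. The value $\kappa_2=\sqrt2$ is related to the bound of Fekete and Meijer (2000) on stars centred at a data point.

**Corollary 1.** *Let $\Theta\subset\mathbb R^d$ with the Euclidean distance, and assume $|\theta-\theta_0|\le K\|b(\theta)-b(\theta_0)\|$ on $\Theta$. Assume $\|b(\theta)-b(\theta_0)\|\le L|\theta-\theta_0|$ on a ball $\mathcal N\subset\Theta$ centred at $\theta_0$. Let the prior density be at most $c_1$ on $\Theta$ and at least $c_0>0$ on $\mathcal N$. Then B2 holds for every $\delta>0$, with exponent $d$ and*

$$A=\{\log(c_1/c_0)+d\log(KL)\}\vee\{-\log\pi(\mathcal N)\}.$$

*Under B1 and B3, Theorem 1 therefore holds with*

$$r=\delta=h\vee\sigma\left(\frac{1+A+d\log(2+n^\alpha\Delta(\theta_0)/\sigma)+\log(1/\epsilon)}n\right)^\alpha.$$

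*Proof.* Let $\omega$ be the volume of the unit ball and $\bar\delta$ the radius of $\mathcal N$. We have $G(R)\le1\wedge c_1\omega(KR)^d$. If $u\le L\bar\delta$ then $G(u)\ge c_0\omega(u/L)^d$, and otherwise $G(u)\ge\pi(\mathcal N)$. This gives B2. The stated $r$ is at least $\sigma n^{-\alpha}$, so it satisfies (5). ∎

This covers Gaussian priors. Under a finite variance, with $\Delta(\theta^\star)$ and $h$ of order at most $n^{-1/2}$, the rate is $n^{-1/2}$ with no logarithm.

### 4.2 Nonparametric bound

Let $Y=(Z,V)$, with $Z$ uniform on $[0,1]$, $\mathbb E[V\mid Z]=f_0(Z)$ and $\mathbb E[V^2\mid Z]\le s^2$. The parameter is a continuous function $f$. The simulator adds centred noise to $f(Z)$, and the law of this noise may be wrong.

Take $H(Y)=V\,(e_1(Z),\dots,e_m(Z))$ for an orthonormal basis $(e_k)$ of $L^2[0,1]$, with the Euclidean norm. For a unit vector $a$ we have $\mathbb P\langle a,H\rangle^2\le s^2$, so B1 holds with $q=2$ and $\sigma=2s$ for every $m$. The loss $\ell(f,f')=\|b(f)-b(f')\|_2$ is the $L^2$ distance between the projections on the first $m$ basis functions, and $\Delta(f_0)=0$.

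Let $f_0$ be $\beta$-Hölder, and let $\pi$ be the squared exponential Gaussian process with length scale $(n^{-1}\log^2n)^{1/(2\beta+1)}$. Van der Vaart and van Zanten (2007) show that, for a constant $C$ and all large $n$,

$$-\log\pi(\|f-f_0\|_\infty\le\delta_n)\le n\delta_n^2,\qquad\delta_n=C(n^{-1}\log^2n)^{\beta/(2\beta+1)}.$$

Apply Theorem 1(i) with $d=0$, $A=n\delta_n^2$, $h=\delta=\delta_n$ and $\lambda\ge n\delta_n$. Under B3 it gives $\widehat\varrho_\lambda\{\ell(\cdot,f_0)\}=O(\delta_n)$, with a constant independent of $m$. Since $\ell$ increases to the $L^2$ distance as $m\to\infty$, the statistic can be made arbitrarily rich at no cost in the bound.

## 5 Monte Carlo algorithm

It remains to produce a table satisfying B3. Suppose the simulator returns i.i.d. observations for which $H$ is integrable, and let $x_j=S(X^N)$ be the summary of $N$ draws at $\theta_j$. By the law of large numbers, dominated convergence and a union bound, the second part of B3 holds for any $h>0$ once $N$ is large enough.

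For a quantitative version, put $e_N=\sup_\theta\pi_\theta\|S(X^N)-b(\theta)\|$. For $N=n$ this is one of the terms in Ridgway's bound. We use the metric median (see Hsu and Sabato, 2016). Simulate $k\ge8\log(M/\epsilon)$ independent summaries at $\theta_j$. Around each, take the smallest ball containing more than half of them, and let $x_j$ be the centre of the smallest of these balls.

The second part of B3 then holds with $h=12e_N$. Indeed, by the inequalities of Markov and Hoeffding, more than half of the summaries are within $4e_N$ of $b(\theta_j)$, except with probability $e^{-k/8}\le\epsilon/M$. In that case the selected ball has radius at most $8e_N$ and contains one of those summaries.

For histograms $e_N\le\sqrt{m/N}$, so a large $m$ is paid for by simulations and not by observations. As in rejection ABC, $M$ must exceed the inverse prior mass of a small ball. Given the table, computing $\widehat S$ takes at most $n$ convex minimizations.

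## 6 Proofs and supporting results

### 6.1 Preliminary result

**Lemma 2.** *Assume B1, and fix the table, the probability $p$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the output of Algorithm 1 satisfies*

$$\|\bar y-z\|\le\|\mu-z\|+2u+6\sigma\left(\frac{1-\log p\{j:\|x_j-z\|\le u\}+\log(1/\epsilon)}k\right)^\alpha$$

*for all $z\in\mathbb R^m$ and $u\ge0$.*

*Proof.* Let $\mathbb E_{t-1}$ denote expectation given $Y_1,\dots,Y_{t-1}$. The weights $w_t$ and the point $y_t$ are measurable functions of these observations. Hence

$$a_t(j):=\mathbb E_{t-1}g_t(j)=\langle\nabla\varphi(x_j-y_t),\mu-y_t\rangle.$$

Since $\mu\in\mathcal C$, the first-order condition in step b gives

$$\sum_jw_t(j)a_t(j)\le0.\tag{7}$$

Convexity of $\varphi$ gives $a_t(j)\ge\varphi(x_j-y_t)-\varphi(x_j-\mu)$. Averaging over $t$ and using (3),

$$\frac1k\sum_ta_t(j)\ge\|x_j-\bar y\|-\|x_j-\mu\|-\frac\sigma{2n}.\tag{8}$$

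For every real $x$ we have $e^{\psi(x)}\le1+x+|x|^q$. For $|x|\le1$ this follows from $e^x\le1+x+x^2$. The right side is at least $3$ for $x>1$, and at least $1$ for $x<-1$. Since $\psi$ is odd and $\eta_l^q\sigma^q=l/k$, assumption B1 yields

$$\mathbb E_{t-1}e^{\pm\psi(\eta_lg_t(j))}\le1\pm\eta_la_t(j)+l/k.\tag{9}$$

Define

$$\begin{aligned}
V_t^+&=\sum_{j,l}p(j)2^{-l}\exp\Big\{\sum_{s\le t}\psi(\eta_lg_s(j))-\frac{tl}k\Big\},\\
V_t^-&=\sum_{j,l}p(j)2^{-l}\exp\Big\{\sum_{s\le t}\big[\eta_la_s(j)-\psi(\eta_lg_s(j))\big]-\frac{tl}k\Big\}.
\end{aligned}$$

By (9), the inequality $e^{-l/k}(1+l/k)\le1$ and (7),

$$\mathbb E_{t-1}V_t^+\le V_{t-1}^++\sum_jw_t(j)a_t(j)\le V_{t-1}^+.$$

By (9) and $1+x\le e^x$, we also have $\mathbb E_{t-1}V_t^-\le V_{t-1}^-$. Both processes start below $1$. Apply the arithmetic–geometric mean inequality term by term, and then Markov's inequality. With probability at least $1-\epsilon$,

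$$\sum_{j,l}p(j)2^{-l}\exp\Big\{\frac{\eta_l}2\sum_ta_t(j)-l\Big\}\le\frac{V_k^++V_k^-}2\le\frac1\epsilon.\tag{10}$$

On this event, fix $z$ and $u$, and let $J=\{j:\|x_j-z\|\le u\}$. We may assume $p(J)>0$. Put $c=-\log(\epsilon\,p(J))>0$ and $l=\lceil c\rceil\le1+c$. If $l>k$, the claim follows from (4). Otherwise put

$$B=\|\bar y-z\|-\|\mu-z\|-2u-\frac\sigma{2n}.$$

By (8), $\sum_ta_t(j)\ge kB$ for $j\in J$. Keeping only these $j$ and this $l$ in (10) gives $k\eta_lB/2\le(2+\log2)\,l$, that is,

$$B\le2(2+\log2)\,\sigma(l/k)^\alpha.$$

Finally, $\sigma/(2n)\le\frac12\sigma(l/k)^\alpha$ and $2(2+\log2)+\frac12<6$. ∎

### 6.2 Proof of Lemma 1

Write $z=b(\theta_0)$, $D=\Delta(\theta_0)$ and

$$c=1+A+d\log(2+D/r)+\log(1/\epsilon).$$

Thus $c\ge1$ and $r\ge\sigma(c/n)^\alpha$.

*Step 1: the table.* Let $G_M(u)=U\{j:\|b(\theta_j)-z\|\le u\}$. As a process in $u$, it has the law of $\Gamma(G(u))$, where $\Gamma$ is the empirical distribution function of $M$ uniform variables. Chernoff's bounds show that $\Gamma(t)\in[t/2,2t]$ except with probability $2e^{-Mt/8}$. Apply this at the points $t=2^lG(\delta)<1$, $l\ge0$. By B3, the total failure probability is at most $2\sum_{l\ge0}(\epsilon/4)^{2^l}\le\epsilon$. Monotonicity and $\Gamma(1)=1$ then give

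$$G(u)/4\le G_M(u)\le4G(u)\quad\text{for all }u\ge\delta.\tag{11}$$

With probability at least $1-2\epsilon$, the table satisfies (11) and $\max_j\|x_j-b(\theta_j)\|\le h$. Fix such a table and put $F(u)=U\{j:\|x_j-z\|\le u\}$. Let $R\ge u\ge2r$. Since $r\ge\delta\vee h$, we have $F(u)\ge G(u/2)/4$ and $F(R)\le4G(3R/2)$. By B2,

$$F(R)\le16e^A(3R/u)^dF(u).\tag{12}$$

*Step 2: the induction.* Apply Lemma 2 to block $i$, conditionally on the earlier blocks, with confidence parameter $\epsilon_i=\epsilon2^{-(T-i)-1}$. All the conclusions hold together with probability at least $1-\epsilon$. On this event we prove that

$$\|s_i-z\|\le D+70\cdot2^{T-i}r,\qquad i=0,\dots,T.\tag{13}$$

The case $i=T$ is the lemma.

Fix $i$, and put $\nu=T-i$, $u=2^{\nu+1}r$ and $E=\|s_{i-1}-z\|$. Since $2^T>n/4$ and $\alpha\le1/2$,

$$u_i\le u_ic^\alpha\le2^{(\nu+2)\alpha}r\le2^{\nu/2+1}r\le u.\tag{14}$$

We have $E\le D+70u$. For $i\ge1$ this is the induction hypothesis. For $i=0$ it follows from (4) and $\sigma=u_0\le u$. Therefore

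$$9(1+E/u)\le9(71+D/r)\le(2+D/r)^{10}.\tag{15}$$

Let $J=\{j:\|x_j-z\|\le u\}$. We claim that

$$-\log p_i(J)\le3+A+20d\log(2+D/r)+\log(u/u_i).\tag{16}$$

If $d=0$, letting $R\to\infty$ in B2 gives $G(\delta)\ge e^{-A}$. Then $p_i(J)\ge F(u)/2\ge e^{-A}/8$, which proves (16).

If $d\ge1$, let $l\ge1$ be the least integer with $2^lu_i\ge E+u$. As $u_i\le u$, we have $2^lu_i\le2(E+u)$. The ball of centre $s_{i-1}$ and radius $2^lu_i$ contains the ball of centre $z$ and radius $u$. It is contained in the ball of centre $z$ and radius $3(E+u)$. By (12),

$$\frac1{p_i(J)}\le2^{l+1}\frac{F(3(E+u))}{F(u)}\le\frac u{u_i}\cdot4\Big(1+\frac Eu\Big)\cdot16e^A\Big\{9\Big(1+\frac Eu\Big)\Big\}^d.$$

Now (16) follows from (15), $\log16<3$ and $d+1\le2d$.

By (16),

$$1-\log p_i(J)+\log(1/\epsilon_i)\le20c+\nu+\log(u/u_i)\le20\cdot2^\nu c+\log(u/u_i).$$

The map $x\mapsto x^\alpha$ is subadditive, and $(\log x)^\alpha\le x$ for $x\ge1$. Lemma 2 with $k=2^i$, together with (14), therefore gives

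$$\|s_i-z\|\le D+2u+6u_i(20\cdot2^\nu c)^\alpha+6u\le D+(16+12\sqrt{20})\,2^\nu r.$$

Since $16+12\sqrt{20}<70$, this proves (13). ∎

### 6.3 Proof of Theorem 1

We work on the event of Section 6.2 and keep its notation. By (11), a proportion at least $G(\delta)/4$ of the indices satisfy $\|b(\theta_j)-z\|\le\delta$. For each of them,

$$\|x_j-\widehat S\|\le D+72r.\tag{17}$$

(i) Let $Z=M^{-1}\sum_je^{-\lambda\|x_j-\widehat S\|}$, and let $w$ be the vector of weights of $\widehat\varrho_\lambda$. The Kullback–Leibler divergence of $w$ from $U$ equals $-\lambda\sum_jw_j\|x_j-\widehat S\|-\log Z$, and it is nonnegative. Hence, by (17),

$$\sum_jw_j\|x_j-\widehat S\|\le-\frac1\lambda\log Z\le D+72r+\frac1\lambda\log\frac4{G(\delta)}.$$

For every $j$ we have $\ell(\theta_j,\theta_0)\le K(h+\|x_j-\widehat S\|+\|\widehat S-z\|)$. Average with the weights $w$ and use Lemma 1.

(ii) We may assume $K^\star<\infty$. Let $K'>K^\star$ and $t>0$. Definition 3 at $y=\widehat S$ provides a measure $\varrho$ with

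$$\varrho\{\ell(\cdot,\theta_j)\}\le K'(\|x_j-\widehat S\|+h+t)\quad\text{for all }j.$$

So $v\le K'(1+t/h)$, and in the limit $v\le K^\star$.

Definition 3 at $y=z$ and the triangle inequality give $\ell(\theta,\theta_0)\le K'(\|b(\theta)-z\|+2t)$. In the limit, $\ell(\theta,\theta_0)\le K^\star\|b(\theta)-z\|$ for all $\theta$.

Now take $j$ with $\|b(\theta_j)-z\|\le\delta$. By (17),

$$\widehat\varrho_\star\{\ell(\cdot,\theta_0)\}\le v(\|x_j-\widehat S\|+2h)+\ell(\theta_j,\theta_0)\le K^\star(D+75r).\qquad∎$$

### 6.4 Proof of Theorem 2

(i) Fix $y\in\mathcal C$ and $t>0$, take a law with mean $y$ satisfying B1, and put $\tau=K't/(K'+2)$. Partition $\Theta$ into finitely many sets of $\ell$-diameter at most $\tau$. In each set choose a point that minimizes $\|y-b(\cdot)\|$ over the set up to $\tau$.

For large $n$, with positive probability, $\varrho_n\{\ell(\cdot,\theta)\}\le K'\|y-b(\theta)\|+\tau$ at all the chosen points. For such an outcome and every $\theta\in\Theta$,

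$$\varrho_n\{\ell(\cdot,\theta)\}\le K'\|y-b(\theta)\|+(K'+2)\tau=K'(\|y-b(\theta)\|+t).$$

Hence $K^\star\le K'$.

(ii) *The model.* Put $J=\lfloor2+D/r\rfloor$, $I=\{1,\dots,J\}^d$ and $\Theta=\{-1,1\}\times I$. Write $\theta=(s,a)$ and set

$$\ell((s,a),(s',a'))=(D+r)|s-s'|.$$

The summaries lie in $\mathbb R^{I\times I}\times\mathbb R^d$ with the supremum norm, and $\mathcal C$ is the ball of radius $D+r$. Let $E_{(1,a)}$ be the indicator matrix of row $a$. Let $E_{(-1,a)}$ be minus the indicator matrix of column $a$. With $\mathbf 1$ the all-ones matrix, the simulator returns the deterministic summary

$$b(s,a)=\big(sD\mathbf 1+rE_{(s,a)},\ Da/J\big)\in\mathcal C.$$

Then

$$\|b(1,a)-b(-1,a')\|=2(D+r),$$

and, for $a\ne a'$,

$$\|b(s,a)-b(s,a')\|=r\vee\frac DJ\|a-a'\|_\infty.$$

*The constant.* Given $y$, let $v_+$ and $v_-$ be its distances to the two clusters $\{b(1,a)\}_a$ and $\{b(-1,a)\}_a$. Then $v_++v_-\ge2(D+r)$. Let $\varrho$ give mass $v_-/(v_++v_-)$ to $s=1$ and the rest to $s=-1$. We get

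$$\varrho\{\ell(\cdot,(\pm1,a))\}=\frac{2(D+r)v_\pm}{v_++v_-}\le v_\pm,$$

so $K^\star\le1$. The point $y=0$ is at distance $D+r$ from every $b(\theta)$, and every $\varrho$ has loss at least $D+r$ on one cluster. Hence $K^\star=1$.

*The prior.* Let $R\ge u\ge r$ and suppose $D>0$. The number of points within distance $u$ of $b(\theta_0)$ in its own cluster is a product of $d$ factors. Each factor lies between $J\wedge(1\vee uJ/D)$ and $J\wedge(1+2uJ/D)$. Passing from $u$ to $R$ therefore multiplies this number by at most $(3R/u)^d$. If $D=0$, the number is always $J^d$. A ball meets the other cluster only when it contains the whole of its own, so that cluster at most doubles the count. Thus B2 holds with $A=2d\ge\log2+d\log3$.

*The data.* Put $\beta=(4r/\sigma)^{1/\alpha}\le1$. Let $Q$ be the law of a vector $Y\in\{-1,0,1\}^\Theta$ that is zero with probability $1-\beta$, and otherwise has independent uniform signs as coordinates. Let $\mathbb P_\theta$ have density $1+Y_\theta$ with respect to $Q$, and put

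$$H(Y)=\Big(\frac r\beta\sum_{\theta'\in\Theta}Y_{\theta'}E_{\theta'},\ 0\Big).$$

Under $\mathbb P_\theta$ the mean of $H$ is $(rE_\theta,0)\in\mathcal C$. Hence $\Delta(\theta)=D$, while $\Delta(\theta')\ge D+r$ for $\theta'\ne\theta$. Moreover $\|H\|\le(2r/\beta)\mathbf 1_{Y\ne0}$, so

$$(\mathbb P_\theta\|H\|^q)^{1/q}\le2r\beta^{-\alpha}=\sigma/2.$$

As $D+r\le\sigma/2$, B1 holds.

*The testing bound.* We use the standard second moment method. Since $2+D/r\le J^2$, condition (6) gives

$$\beta^\alpha\le\tfrac23\,2^\alpha\,(d\log J/n)^\alpha\le(d\log J/n)^\alpha.$$

Hence $(1+\beta)^n\le J^d$. Let $\Lambda_\theta=\prod_{t\le n}(1+Y_{t,\theta})$ be the likelihood ratio of the sample. Under $Q^{\otimes n}$, the variables $\Lambda_\theta-1$ are centred and orthogonal, with variance $(1+\beta)^n-1$. The mixtures $\bar{\mathbb P}_\pm=J^{-d}\sum_a\mathbb P_{(\pm1,a)}^{\otimes n}$ are therefore at total variation distance at most

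$$\tfrac12\sqrt{2\{(1+\beta)^n-1\}/J^d}\le1/\sqrt2.$$

For any procedure, at least one of the two events $\Omega_\pm=\{\varrho(s=\pm1)\le1/2\}$ occurs. Thus

$$\bar{\mathbb P}_+(\Omega_+)+\bar{\mathbb P}_-(\Omega_-)\ge1-1/\sqrt2>2/7.$$

So there is a $\theta=(s,a)$ under which $\Omega_s$ has probability at least $1/7$. On that event $\varrho\{\ell(\cdot,\theta)\}\ge D+r$. ∎

### 6.5 Proof of Proposition 1

Take cells $0,1,\dots,m$ with $m=(4n)^n$. Let $\pi_0$ be uniform on $\{1,\dots,m\}$, and put

$$\pi_1=\tfrac12(\pi_0+\delta_0),\qquad\mathbb P=(1-\tfrac1n)\pi_0+\tfrac1n\delta_0.$$

Then $\|b(0)-b(1)\|_1=1$, $\Delta(0)=2/n$ and $\Delta(1)=1-2/n$. With probability at least $1-1/e$, the sample contains a zero. Fix such a sample.

Let $N=kn$, and let $N_c$ and $n_c$ be the simulated and observed counts in cell $c$. Then

$$\|S(X^N)-S(Y^n)\|_1=2-2O/N,\qquad O=\sum_cN_c\wedge kn_c.$$

The kernel is a nondecreasing function of $O$. It is therefore enough to show that $\pi_1(O\ge j)\ge\pi_0(O\ge j)$ for $1\le j\le N$.

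Under $\pi_0$, $O$ is at most the number of simulated points in occupied cells, so it is stochastically smaller than $\mathrm{Bin}(N,n/m)$. Under $\pi_1$, $O\ge N_0\wedge k$ with $N_0\sim\mathrm{Bin}(N,1/2)$. This settles the case $j\le k$.

For $j>k$, we have $\pi_0(O\ge j)\le2^N(n/m)^j$. List $k$ copies of each observation, with the zeros first. If the first $j$ simulated points equal the first $j$ entries of this list, then $O\ge j$. Hence $\pi_1(O\ge j)\ge2^{-j}m^{-(j-k)}$, and

$$\frac{\pi_0(O\ge j)}{\pi_1(O\ge j)}\le\frac{(4n)^N}{m^k}=1.\qquad∎$$

### 6.6 Proof of Proposition 2

*Upper bounds.* Fix $y$ and $t>0$. A point mass at a parameter that minimizes $\|y-b(\cdot)\|$ up to $t$ shows that $K^\star\le2K$. This covers $p=\infty$, so let $p<\infty$.

The operator $\xi(\omega)\mapsto\xi(\omega)-\xi(\omega')$, from a probability space to its square, has norm at most $2$, $\sqrt2$ and $2$ on $L^1$, $L^2$ and $L^\infty$ respectively. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $\kappa_p$. Summing over coordinates gives, for i.i.d. vectors $X,X'$,

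$$\mathbb E\|X-X'\|_p^p\le\kappa_p^p\,\mathbb E\|X-y\|_p^p.\tag{18}$$

Inequalities of this kind are due to Wells and Williams (1975).

Let $F\subset\Theta$ be finite, and consider the matrix game on $F\times F$ with payoff

$$\|b(\theta')-b(\theta)\|_p^p-\kappa_p^p\|y-b(\theta)\|_p^p.$$

Against any law for $\theta$, the same law for $\theta'$ gives a nonpositive payoff, by (18). The minimax theorem and Jensen's inequality then provide $\varrho\in\mathcal M_1^+(F)$ such that

$$\varrho\{\|b(\cdot)-b(\theta)\|_p\}\le\kappa_p\|y-b(\theta)\|_p\quad\text{for all }\theta\in F.\tag{19}$$

Fix any $\bar\theta\in\Theta$ and put $R=10\|y-b(\bar\theta)\|_p$. Choose $F\ni\bar\theta$ such that every $b(\theta)$ within distance $R$ of $y$ is within $t/2$ of $b(F)$. For those $\theta$, the left side of (19) is at most $\kappa_p(\|y-b(\theta)\|_p+t)$. For the other $\theta$, applying (19) at $\bar\theta$ bounds it by

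$$3\|y-b(\bar\theta)\|_p+\|y-b(\theta)\|_p\le1.3\,\|y-b(\theta)\|_p\le\kappa_p\|y-b(\theta)\|_p.$$

Hence $K^\star\le\kappa_pK$.

*Lower bound.* For $p\le2$, let $b_1,\dots,b_m$ be the canonical basis. For $p>2$, let them be the rows of a Hadamard matrix, multiplied by $m^{-1/p}$. In both cases these are unit vectors at mutual distance $\kappa_p$, and $\|b_i-\tau b_j\|_p\ge1$ for $i\ne j$ and $\tau\in[0,1]$.

Take $\Theta=\{b_1,\dots,b_m\}$ with the $\ell_p$ distance, $H$ the identity and $\pi_\theta=\delta_\theta$. With $\tau=1/(4n)$, let $\mathbb P_j=(1-\tau)\delta_0+\tau\delta_{b_j}$. Its unique oracle is $b_j$, with $\Delta(b_j)=1-\tau$.

With probability at least $3/4$ all the observations are zero. Given this, the law of $\varrho$ does not depend on $j$, and for some $j$ the conditional mean of $\varrho(\{b_j\})$ is at most $1/m$. By Markov's inequality, $\varrho(\{b_j\})\le4/m$ with $\mathbb P_j$-probability at least $(3/4)^2>1/2$. On that event $\varrho\{\ell(\cdot,b_j)\}\ge\kappa_p(1-4/m)$. ∎

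## 7 Summary

For summaries that are empirical means, recentring improves Ridgway's oracle inequality in its constant, its remainder and its moment assumptions. The leading constant can be lowered to the best one available at the population level. The remainder depends on a weak moment and on local ratios of prior masses, and it is optimal including its logarithmic factor. The price is computational, since a richer statistic requires longer simulations. We have not optimized the numerical constants in the remainder. The results concern estimation error and say nothing about the coverage of credible sets.
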